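# Cascade Pursuit: Stable Signal Recovery from $s\,(\log\log N)^{O(1)}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Tractable algorithms that recover every $s$-sparse signal of length $N$ come in two kinds. Algebraic methods use $2s$ samples and can amplify noise by a factor exponential in $s$. Greedy and convex methods amplify noise by a constant and use about $s\log(N/s)$ samples. A volume argument shows that amplification $K$ requires on the order of $s+s\log(N/s)/\log K$ samples. This paper describes a sampling matrix and a polynomial-time algorithm, called Cascade Pursuit, that meet this bound along the whole curve, up to a factor $O((\log\log K)^8)$. In particular, $O(s(\log\log(N/s))^8)$ samples suffice for amplification $N/s$. One matrix serves for all signals and all noise vectors.

## 1. WHAT DOES THE LOGARITHM BUY?

A signal with $s$ nonzero entries is determined by $2s$ Vandermonde samples, and Prony's method computes it quickly. Compressive sampling rejects this solution because it is badly conditioned. The usual remedy is to take logarithmically more samples, so that the sampling matrix becomes a restricted isometry. Needell and Tropp [20] showed that a fast iteration, CoSaMP, then reconstructs every signal stably.

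Among their criteria for a recovery algorithm are a minimal number of samples, robustness, and provable efficiency. CoSaMP reconciles these when robustness means that noise grows by at most a constant. Numerical computation often asks for less: a polynomial condition number costs only logarithmically many digits. At that level of robustness, information theory no longer demands the extra logarithm. A Gaussian matrix with $O(s)$ rows is good enough, provided that we search through all supports.

So the logarithm might be paying for two different things, stability and fast decoding. This paper shows that fast decoding accounts for almost none of it.

The construction measures the signal on every cell of a binary hierarchy, gives smaller cells smaller amplitudes, and mixes the results into a short vector. Once a cell contains few nonzero entries, its measurements predict all the weaker measurements beneath it. Only a small, tree-shaped set of measurements is unpredictable, and such a set can be recovered without a logarithmic penalty. The main difficulty is to make the predictions quickly while losing few digits.

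Section 2 states the results, and Section 3 describes the matrix and the algorithm. Section 4 compares them with earlier work. Section 5 contains the proofs.

## 2. THE MATHEMATICS OF THE TRADE-OFF

### 2.1. Notation

A signal is a vector $x\in\mathbb R^N$, and $x_s$ retains its $s$ largest entries in magnitude. An unmarked norm is the Euclidean norm of a vector or tensor, or the spectral norm of a matrix. The letters $C,c$ and the symbol $O(\cdot)$ denote absolute constants, which may change between appearances. Running time counts arithmetic operations, square roots, and comparisons of real numbers.

### 2.2. Noise amplification

We observe $u=\Phi x+e$, where $\Phi$ is $m\times N$. Following [20], we measure error against the *unrecoverable energy*
$$\nu=\|x-x_s\|+\frac1{\sqrt s}\|x-x_s\|_1+\|e\|.$$
A matrix and a decoder have *amplification* $K$ if the columns of $\Phi$ have norm at most one and, for every $x$, $e$, and $\eta>0$, the decoder maps $(u,\eta)$ to an $s$-sparse vector $a$ with
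$$\|x-a\|\le K\nu+\eta. \tag{1}$$
CoSaMP achieves $K=O(1)$ with $m=O(s\log(eN/s))$.

### 2.3. How many samples are necessary?

The following bound is standard; compare [11, 13].

**PROPOSITION 1 (LOWER BOUND).** *Amplification $K\ge2$ requires*
$$m\ge c\,s\left(1+\frac{\log(N/s)}{\log K}\right),$$
*regardless of running time.*

*Proof.* The matrix is injective on $s$-sparse vectors, so $m\ge s$. Assume $N\ge4s$. There are at least $(N/4s)^{s/2}$ sets of size $s$ whose pairwise intersections have size less than $s/2$ [13, Lemma 10.12]. On each set, averaging over signs gives a vector with entries $\pm s^{-1/2}$ and $\|\Phi x\|\le1$. These vectors are $1$-separated. Applying (1) at the midpoint of two images shows that the images are $(1/K)$-separated. Comparing volumes gives $(1+2K)^m\ge(N/4s)^{s/2}$. □

### 2.4. Signal reconstruction via Cascade Pursuit

**THEOREM A (CASCADE PURSUIT).** *Let $1\le s\le N$ and $C\le K\le N$. There is an $m\times N$ matrix with*
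$$m\le C\,s\left(1+\frac{\log(N/s)}{\log K}\right)(\log\log K)^8$$
*and a deterministic decoder that together have amplification $K$. The running time is polynomial in $N$ and $\log(2+\|u\|/\eta)$, with an absolute exponent. A randomized polynomial-time procedure constructs such a matrix and decoder with probability at least $1/2$.*

We note four features of this result.

1. **Samples.** The count is within $O((\log\log K)^8)$ of Proposition 1. When $N/s$ is large, the choice $K=N/s$ gives $m=O(s(\log\log(N/s))^8)$.
2. **Uniformity.** The signal and the noise may be chosen with full knowledge of the matrix. No separation or genericity is assumed, and the decoder is not told the noise level.
3. **Precision.** Samples with $O(\log N)$ bits each suffice to recover any $s$-sparse unit vector to inverse-polynomial accuracy.
4. **Scope.** The matrix is specially designed, and we make no claim of practical speed. We do not know whether the factor $(\log\log K)^8$ can be removed entirely.

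For complex signals, decode the real and imaginary parts separately and prune the result. This changes $K$ by a constant factor.

## 3. THE CASCADE PURSUIT ALGORITHM

We first treat the *basic case*:
$$\ell\ge4,\qquad L=2^\ell,\qquad N=s2^L,\qquad x\text{ is }s\text{-sparse}.$$
Section 5.3 reduces Theorem A to this case. Propositions 2–4 below are proved in Section 5.1.

### 3.1. The sampling matrix

**Cells and windows.** Arrange the coordinates as the leaves of $s$ binary trees of height $L$. A *cell* is the set of leaves below a vertex. Write $\operatorname{load}(I)=|I\cap\operatorname{supp}x|$.

A leaf in a cell $I$ of height $t$ has a $t$-bit address within $I$. Cut this address into *windows* whose lengths are the powers of two in the binary expansion of $t$, shortest first. For example, $t=13$ gives lengths $1,4,8$. The *capacity* $R(I)$ is the length of the first window, that is, the largest power of two dividing $t$. Leaves have capacity one.

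Passing to a child changes only the first window. If its length is $2^i$, it loses one bit and splits into windows of lengths $1,2,\dots,2^{i-1}$.

**Moments.** Set $D=\ell+2$. For $\zeta\in\mathbb R^D$, let $\psi_q(\zeta)$ list all monomials of degree at most $q$ in each variable. Define
$$\varphi(\zeta_0,\dots,\zeta_\ell)=\psi_4(\zeta_0)\otimes\cdots\otimes\psi_4(\zeta_\ell)\in\mathbb R^M,\qquad M=5^{D(\ell+1)}=e^{O(\ell^2)}.$$
For $0\le i\le\ell$, give each binary word $a$ of length $2^i$ an independent uniform label $\xi_i(a)\in[0,1]^D$. For $j\in I$, let $\zeta_i(I,j)$ be the label of the window of length $2^i$ in the address of $j$, or zero if there is no such window. The *moment tensor* of $I$ is
$$F_I=\sum_{j\in I}x_j\,\varphi\big(\zeta_0(I,j),\dots,\zeta_\ell(I,j)\big).$$

Let $\mathcal V_r$ be the set of linear combinations of at most $r$ values of $\varphi$, at arbitrary real arguments. Thus $\mathcal V_0=\{0\}$ and $F_I\in\mathcal V_{\operatorname{load}(I)}$. These tensors are long, but they have only $O(r\ell^2)$ parameters, so they admit short sketches.

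For $r=1,2,4,\dots,L$, let $\Gamma_r$ be a $br\times M$ Gaussian matrix scaled to have norm one, where $b=\lceil C\ell^3\rceil$.

**PROPOSITION 2 (SKETCHES).** *There is $B=e^{O(\ell^2)}$, $B\ge1$, such that the following hold for all these $r$ with probability at least $0.9$.*

*(a) Every $V\in\mathcal V_{2r}$ satisfies $\|V\|\le B\|\Gamma_rV\|$.*

*(b) A routine $\mathrm{Expand}(y,r,\varepsilon)$ reports failure if no $V\in\mathcal V_r$ satisfies $\|\Gamma_rV-y\|\le\varepsilon$. Otherwise, it returns a tensor within $B\varepsilon$ of every such $V$.*

The tensor of a lightly loaded cell also determines the tensors of its children. The number of digits lost depends on the first window, rather than on the whole address.

**PROPOSITION 3 (DESCENT).** *There are numbers $\Lambda_i=\exp(O(\ell^2(2^i+\ell)))$, $\Lambda_i\ge1$, and a routine $\mathrm{Descend}(\widehat F,I,\varepsilon)$ that returns a tensor for each child of $I$. With probability at least $0.9$ over the labels, the following holds for all signals and all nonleaf cells. If*
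$$R(I)=2^i,\qquad \operatorname{load}(I)\le L,\qquad \|\widehat F-F_I\|\le\varepsilon,$$
*then the tensor returned for a child $J$ is within $\Lambda_i\varepsilon$ of $F_J$. It is exactly zero if $\operatorname{load}(J)=0$.*

**Slots.** A *slot* is a pair $v=(I,r)$ with $r\in\{1,2,4,\dots,R(I)\}$. Its *cost* is $r$. Slots form a forest. If $r<R(I)$, the only child of $(I,r)$ is $(I,2r)$. The children of $(I,R(I))$ are the slots $(J,1)$ for the children $J$ of $I$. Write $v\prec w$ when $v$ is a proper ancestor of $w$. Every root-to-leaf path has $2L$ slots.

Let $\lambda=BL^{C_0}$, with $C_0$ a sufficiently large absolute constant. Give root slots the weight one, and set
$$\omega_{(I,2r)}=\lambda\,\omega_{(I,r)},\qquad \omega_{(J,1)}=\lambda\Lambda_i\,\omega_{(I,R(I))}, \tag{2}$$
where $J$ is a child of $I$ and $R(I)=2^i$. Define a linear map $\Psi$, with one block per slot, by
$$(\Psi x)_{(I,r)}=\omega_{(I,r)}^{-1}\,\Gamma_rF_I.$$

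**Mixing.** Let $\mathcal X_k$ be the family of ancestor-closed sets of slots with total cost at most $k$. Fix
$$k=24(\ell+2)^2s,\qquad k'=2Ls+(\ell+1)k.$$
Let $A$ have $m_0=\lceil Cbk\rceil=O(\ell^5s)$ rows and independent $N(0,1/m_0)$ entries. Up to scaling, the basic sampling matrix is $A\Psi$.

**PROPOSITION 4 (MIXING).** *With probability at least $0.9$:*

*(a) $\frac34\|y\|^2\le\|Ay\|^2\le\frac54\|y\|^2$ whenever $y$ is supported on a member of $\mathcal X_{3k}$;*

*(b) $\|Ay\|\le L^C\|y\|$ whenever $y$ is supported on at most $k'$ slots;*

*(c) $\|A\|\le e^{CL}$.*

From now on, assume that the conclusions of Propositions 2–4 hold.

### 3.2. Description of algorithm

The samples are $u=A\Psi x+e$. The algorithm maintains an estimate $z$ of $\Psi x$ and a bound $\Delta>0$ on its error. Each iteration sets
$$\tau=\Delta\sqrt{(L+1)/s}$$
and performs four steps.

**1. Trial runs.** For each slot $v=(I,r)$, compute
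$$\widehat F_I=\mathrm{Expand}(\omega_vz_v,\,r,\,\omega_v\tau).$$
If this succeeds, apply Descend repeatedly to obtain $\widehat F_J$ for every cell $J\subset I$. When descending from a cell $J$, use the tolerance $5B\omega_{(J,R(J))}\tau$. This family of tensors is the *run from $v$*.

**2. Testing.** Give each cell of a run an *apparent load*, working upward from the leaves. For $J\subsetneq I$, let $\widehat n(J)$ be the least integer $\rho\ge0$ such that $\rho$ is at least the sum of the apparent loads of the children of $J$, and
$$\|\widehat F_J-V\|\le\omega_{(J,1)}\tau\quad\text{for some }V\in\mathcal V_\rho. \tag{3}$$
Discard the run if no $\rho\le r$ qualifies. Set $\widehat n(I)=r$.

*Accept* $v$ if its run survives, the apparent loads of the children of $I$ sum to at most $r$, and
$$\|\omega_w^{-1}\Gamma_{r'}\widehat F_J-z_w\|\le2\tau\quad\text{for every }w=(J,r')\succ v. \tag{4}$$
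An accepted slot is *selected* if none of its proper ancestors is accepted.

**3. Prediction.** If $w=(J,r')$ lies strictly below a selected slot, set $p_w=\omega_w^{-1}\Gamma_{r'}\widehat F_J$, using the run from that slot. Otherwise, set $p_w=z_w$.

**4. Estimation.** Let $\Pi$ return a nearest vector supported on a member of $\mathcal X_k$. Starting from $y^0=0$, iterate
$$y^{j+1}=\Pi\big(y^j+A^{T}(u-Ap-Ay^j)\big) \tag{5}$$
until $2^{-j}(\Delta+2\tau\sqrt k)\le\Delta/8$. The new estimate is $z^+=p+y^j$.

> **Algorithm 1: Cascade Pursuit, basic case**
>
> **Input:** Samples $u$ and a positive noise bound $\varepsilon$
>
> 1. Set $z\leftarrow0$ and $\Delta\leftarrow40(\|u\|+\varepsilon)$.
> 2. While $\Delta\ge20\varepsilon$, perform the four steps above, then set $z\leftarrow z^+$ and $\Delta\leftarrow\Delta/2$.
> 3. Estimate each $x_j$ by least squares from the block of $z$ at the leaf $j$.

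### 3.3. Implementation

We use Renegar's theorem [21]: the feasibility of $q$ polynomial inequalities of degree at most $d$ in $n$ real variables can be decided in $(2qd)^{O(n)}$ operations. Test (3) is a single inequality of degree $O(\ell^2)$ in $O(L\ell^2)$ variables. It therefore costs $e^{O(\ell^3L)}$.

Section 5.1 implements Expand by bisection with tests of the same size, and Descend by linear algebra. The projection $\Pi$ maximizes captured energy over rooted subforests with a given integer cost, which is a knapsack dynamic program on a forest. Finally, there are $se^{O(L)}$ slots, and each run visits $e^{O(L)}$ cells. These observations give the following bound.

**THEOREM 1 (RESOURCE REQUIREMENTS).** *One iteration takes time polynomial in $s$, $e^{\ell^3L}$, and $\log(2+\|z\|/\Delta)$.*

### 3.4. Error reduction bound

The analysis rests on one invariant.

**THEOREM 2 (ERROR REDUCTION).** *Suppose that $x$ is $s$-sparse, $u=A\Psi x+e$, and $\|z-\Psi x\|\le\Delta$. Then*
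$$\|z^+-\Psi x\|\le0.25\,\Delta+5\|e\|.$$

It yields the following guarantee, in which the noise level is no longer an input.

**THEOREM 3 (BASIC SCHEME).** *The matrix $\Phi_0=A\Psi/\|A\Psi\|$ has $O(\ell^5s)$ rows. Given $\eta>0$ and $u=\Phi_0x+e$ with $x$ $s$-sparse, one can compute an $s$-sparse vector $a$ such that*
$$\|x-a\|\le\kappa\|e\|+\eta,\qquad \|a\|\le\kappa\|u\|,\qquad \kappa=e^{O(\ell^3L)}.$$
*The time is polynomial in $s$, $e^{\ell^3L}$, and $\log(2+\|u\|/\eta)$.*

## 4. RELATED WORK

Convex relaxation [7], CoSaMP [20], and expander methods [3] give uniform guarantees with constant stability factors, at the rate $s\log(N/s)$. Nonconvex $\ell_p$ minimization reduces the logarithmic term as $p$ decreases [8], but that result does not supply a polynomial-time decoder.

Prony-type methods are fast and use $2s$ samples. Their Fourier matrices can be exponentially ill conditioned on clustered supports [19]. Refinements such as decimation [16] improve the decoder, but cannot remove an obstruction that lies in the matrix.

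SHO-FA [1] recovers a fixed signal from $O(s)$ samples with high probability. Spatial coupling [12] attains the information-theoretic rate for random signals. Neither guarantee covers all signals with one matrix. We know of no published polynomial-time scheme that approaches Proposition 1 uniformly when the amplification is polynomial.

**Table 1. Comparison of recovery schemes for large $N/s$**

| Scheme | Samples | Amplification | Uniform | Polynomial time |
|---|---|---|---|---|
| Prony | $2s$ | Exponential in $s$ | Yes | Yes |
| CoSaMP, $\ell_1$ | $O(s\log(N/s))$ | $O(1)$ | Yes | Yes |
| Gaussian, exhaustive search | $O(s)$ | $(N/s)^{O(1)}$ | Yes | No |
| SHO-FA | $O(s)$ | Different noise model | No | Yes |
| Cascade Pursuit | $O(s(\log\log(N/s))^8)$ | $N/s$ | Yes | Yes |

Several ingredients are borrowed. The closest construction is that of Indyk and Price [15], who compose a weighted hierarchical transform with tree-sparse recovery for the earth mover distance. Iteration (5) and its analysis belong to model-based compressive sensing [2, 5]. Graded protection and unequal amplitudes come from generalized concatenation [4] and superposition coding [10].

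Descend uses multivariate moment matrices [18] and a subspace test in the style of MUSIC [22]. The window schedule is the binary-counter pattern that also appears in hash-chain traversal [9]. The proof of Proposition 2(a) is a small-ball argument in the spirit of [17].

The contribution here is the moment tensor over changing windows, which combines short sketches with inexpensive descent, together with a prediction rule that works for unknown, adversarial loads.

## 5. PROOF OF RESULTS

### 5.1. Consequences of the random construction

**Proof of Proposition 2.** Consider the sets
$$\{g\in\mathbb R^M:4\langle g,V\rangle^2>\|V\|^2\},\qquad 0\ne V\in\mathcal V_{2r}.$$
Each has standard Gaussian measure greater than $1/2$. A family defined by one polynomial inequality of degree $d$ with $n$ parameters has VC dimension $O(n\log(2d))$ [14]. Here $n=O(r\ell^2)$ and $d=O(\ell^2)$, so the dimension is $O(r\ell^3)$.

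The net theorem [6] states that $O(h+\log(1/\delta))$ independent points meet every set of measure greater than $1/2$ in a family of VC dimension $h$, with probability at least $1-\delta$. Take $\delta=1/(20L)$. Then, with probability at least $0.95$, every unscaled Gaussian matrix $G_r$ satisfies $\|G_rV\|\ge\|V\|/2$ on $\mathcal V_{2r}$. By Markov's inequality, their norms are all $e^{O(\ell^2)}$ with probability at least $0.95$. This proves (a) with a constant $B_1=e^{O(\ell^2)}$.

For (b), test whether
$$Z=\{V\in\mathcal V_r:\|\Gamma_rV-y\|\le\varepsilon\}$$
is empty. By (a), its diameter is at most $2B_1\varepsilon$, and its members have norm at most $B_1(\|y\|+\varepsilon)$. If it is nonempty, find the supremum of each coordinate over $Z$ to accuracy $\varepsilon$ by bisection. Each query is a system of two polynomial inequalities. The resulting tensor is within $\sqrt M(2B_1+1)\varepsilon$ of every member of $Z$. Take $B=\sqrt M(2B_1+1)$. □

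For descent, we need the labels to be in quantitatively general position.

**LEMMA 1 (GENERAL POSITION).** *With probability at least $0.9$, for every $i$, every matrix formed from at most $L+1$ of the columns $\psi_2(\xi_i(a))$ has least singular value at least*
$$\sigma_i=\exp(-C\ell^2(2^i+\ell)).$$

*Proof.* Fix $i$, let $n=2^{2^i}$ be the number of words, and write $f_a=\psi_1(\xi_i(a))\in\mathbb R^{2^D}$. We first show that most singular values of every small set of the $f_a$ are large.

If $t$ is uniform on $[0,1]$ and $\rho\le1/2$, then
$$\Pr\{|\alpha+\beta t|<\rho\max(|\alpha|,|\beta|)\}\le4\rho.$$
Apply this to one variable at a time. A multilinear polynomial with a unit coefficient vector has magnitude at least $2^{-D/2}\rho^D$ at a random label, except with probability $4D\rho$. Set
$$q=(200nL)^{-8},\qquad \delta=(q/8D)^D.$$
By choosing a unit normal, we see that $f_a$ has distance at least $\delta$ from any fixed proper subspace, except with probability $q$.

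Expose a set of $h\le L+1$ columns in order. Call a column bad if its distance from the span of its predecessors is less than $\delta$. More than $h/8$ columns are bad with probability at most $2^hq^{h/8}$. Summing over all sets gives
$$\sum_{h\ge1}(2nq^{1/8})^h\le\frac1{50L}.$$
We may therefore exclude this event for all $i$.

Let $U=\sqrt{(L+1)2^D}$, which bounds the Frobenius norm of these matrices, and put $\sigma=(\delta/U)^8$. The good columns span volume at least $\delta^h$. At most $h/8$ of their singular values are less than $\sigma$, because otherwise that volume would be less than $U^h\sigma^{h/8}=\delta^h$. Hence
$$\text{any }h\le L+1\text{ columns }f_a\text{ have at least }3h/4\text{ singular values}\ge\sigma. \tag{6}$$

Now let $y$ be $(L+1)$-sparse with $\|y\|_\infty=1$. Put $\gamma=\sigma^2/(2U^2)$ and $S_j=\{a:|y_a|\ge\gamma^j\}$. These sets increase, and their sizes lie between $1$ and $L+1$. Some $j\le2\ell+2$ therefore has $|S_{j+1}|<\frac32|S_j|$. Write $h=|S_j|$ and split
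$$H=\sum_ay_af_af_a^T=H_1+H_2+H_3$$
according to $S_j$, $S_{j+1}\setminus S_j$, and the remaining words.

We have $H_1=WYW^T$, where $W$ has $h$ columns and $Y$ is diagonal with entries of magnitude at least $\gamma^j$. By (6), $W^T$ is bounded below by $\sigma$ on a subspace of dimension at least $3h/4$. Likewise, $W$ is bounded below by $\sigma$ on a subspace of codimension at most $h/4$. Thus $H_1$ is bounded below by $\sigma^2\gamma^j$ on a subspace of dimension at least $h/2$.

Since $\operatorname{rank}H_2<h/2$, this subspace contains a unit vector in $\ker H_2$. Moreover, $\|H_3\|\le U^2\gamma^{j+1}=\sigma^2\gamma^j/2$. Consequently $\|H\|\ge\sigma^2\gamma^j/2$.

Every entry of $H$ is an entry of $\sum_ay_a\psi_2(\xi_i(a))$. That vector therefore has norm at least $2^{-D-1}\sigma^2\gamma^{2\ell+2}$. The lemma follows because $\|y\|\le\sqrt{L+1}$ and $\log(1/\gamma)=O(\ell(2^i+\ell))$. □

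**Proof of Proposition 3.** First suppose that we know $\sum_ay_a\psi_4(\xi_i(a))$ to accuracy $\varepsilon$, where $S=\operatorname{supp}y$ has size at most $L$. Put $g_a=\psi_2(\xi_i(a))$. The data give a matrix $\widehat H$ within $\varepsilon'=3^D\varepsilon$ of $H=\sum_ay_ag_ag_a^T$. For each word, compute
$$Q(a)=\min\{\|\alpha\|^2+\|\beta\|^2:\widehat H\alpha+\varepsilon'\beta=g_a\}.$$

If $a\notin S$, Lemma 1 gives a unit vector orthogonal to all columns indexed by $S$ whose inner product with $g_a$ is at least $\sigma_i$. Pairing it with the constraint gives $\sigma_i\le\varepsilon'(\|\alpha\|+\|\beta\|)$. Thus $Q(a)\ge\sigma_i^2/(2\varepsilon'^2)$.

If $a\in S$, choose $\alpha$ with $\langle g_a,\alpha\rangle=1/y_a$, orthogonal to the other columns indexed by $S$, and of norm at most $1/(\sigma_i|y_a|)$. Then $H\alpha=g_a$. Taking $\beta=(H-\widehat H)\alpha/\varepsilon'$ gives $Q(a)\le2/(\sigma_iy_a)^2$.

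The set $T=\{a:Q(a)<\sigma_i^2/(2\varepsilon'^2)\}$ is therefore contained in $S$, and it contains every $a$ with $|y_a|>2\varepsilon'/\sigma_i^2$. Least squares on the columns $g_a$, $a\in T$, gives
$$\operatorname{supp}\widehat y\subset S,\qquad \|\widehat y-y\|_1\le L^C\sigma_i^{-3}\varepsilon. \tag{7}$$

Now group the leaves of $I$ by the word $a$ in their first window. The longer windows do not change on passing to a child $J$, so
$$F_I=\psi_4(0)^{\otimes i}\otimes\sum_a\psi_4(\xi_i(a))\otimes T_a,\qquad F_J=\sum_{a\text{ leading into }J}P_a\otimes T_a.$$
Here $T_a$ collects the factors with indices above $i$, and it vanishes for unoccupied words. The tensor $P_a$ is known and has entries in $[0,1]$.

Apply (7) separately for each coordinate of the tensors $T_a$, and substitute the estimates into the second formula. The error is at most $\sqrt M L^C\sigma_i^{-3}\varepsilon$, which has the required form. The support inclusion in (7) makes the output zero for an empty child. □

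**Proof of Proposition 4.** The singular values of an $m_0\times n$ matrix with independent $N(0,1/m_0)$ entries lie within $\sqrt{n/m_0}+t$ of one, except with probability $2e^{-m_0t^2/2}$ [13, Theorem 9.26].

A member of $\mathcal X_{3k}$ is specified by $s$ bits for the roots and two bits for each included slot. Hence there are at most $2^{s+6k}$ members, each containing at most $3bk$ coordinates. A union bound gives (a). There are at most $e^{CLk'}$ sets of at most $k'$ slots, each containing at most $bLk'$ coordinates. Since $k'/m_0\le L^C$, another union bound gives (b). For (c), the total number of columns is $se^{O(L)}$. □

### 5.2. Iteration invariant: sparse case

Fix an iteration satisfying the hypotheses of Theorem 2. Put $\theta=5B/\lambda=5L^{-C_0}\le1$.

Call a slot $v$ *noisy* if $\|z_v-(\Psi x)_v\|>\tau$. At most $s/(L+1)$ slots are noisy. Define
$$n_0(I)=\operatorname{load}(I)+(L+1)\cdot\#\{\text{noisy slots whose cells lie in }I\}.$$
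This function is *superadditive*: its value on a cell is at least the sum of its values on the children. Its total over the roots is at most $2s$. If $n_0(I)\le L$, then no slot of $I$ or its subcells is noisy.

Say that the run from $v$ is *locked* at $w=(J,r')\succeq v$ if
$$\operatorname{load}(J)\le L\quad\text{and}\quad\|\widehat F_J-F_J\|\le5B\omega_w\tau.$$

**LEMMA 2 (LOCKING).** *If a run is locked at $w=(J,r')$, then every $w'=(J',r'')\succ w$ satisfies*
$$\|\widehat F_{J'}-F_{J'}\|\le\theta\omega_{w'}\tau.$$
*In particular, the run is locked at $w'$. If $J'\ne J$ and $\operatorname{load}(J')=0$, then $\widehat F_{J'}=0$.*

*Proof.* By induction, it suffices to consider a child $w'$ of $w$. Within one cell, the tensor is unchanged and the weight grows by $\lambda$. Between cells, Proposition 3 multiplies the error bound by $\Lambda_i$, while the weight grows by $\lambda\Lambda_i$. Proposition 3 also gives the assertion about empty cells. □

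**LEMMA 3 (ACCEPTANCE).** *If $v=(I,r)$ and $n_0(I)\le r$, then $v$ is accepted and its run is locked at $v$.*

*Proof.* The tensor $F_I$ is feasible in the call to Expand, so the run is locked at $v$. By Lemma 2, $V=F_J$ satisfies (3) for every $J\subsetneq I$. Induction from the leaves gives $\widehat n(J)\le\operatorname{load}(J)$, so the load tests pass. No slot below $v$ is noisy, so the left side of (4) is at most $\theta\tau+\tau$. □

Cancellation can cause the algorithm to accept other slots as well. We account for these through their apparent loads. Call a selected slot $(I,r)$ *premature* if $n_0(I)>r$. The cells of selected slots are disjoint.

On the cell of a premature slot and all its subcells, let $n_1$ be the apparent load of that slot's run. On every other cell, let $n_1$ be the sum of its values on the children, with value zero at a leaf. Then $n_1$ is superadditive. Its total over the roots is the sum of the costs of the premature slots, which is at most $2s$. Thus
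$$n=n_0+n_1$$
is superadditive with total at most $4s$.

Call a slot $(I,r)$ *light* if $n(I)\le r$. Let $X$ be the set of slots with no light proper ancestor. This set is used only in the analysis.

**LEMMA 4 (COUNTING).** *The set $X$ belongs to $\mathcal X_k$.*

*Proof.* It is clearly ancestor-closed. Call a cell *open* if it and all its ancestors satisfy $n>R$. We first bound the sum $W$ of the capacities of the open cells.

For $0\le i<\ell$, consider the open cells with $2^i<n\le2^{i+1}$. This class has at most $4s/2^i$ maximal members. By superadditivity, the members below a maximal one form a chain with consecutive heights. None has a positive height divisible by $2^{i+1}$, since that would give $R\ge n$. The capacities on the chain therefore sum to at most
$$1+\sum_{j=0}^i2^{i-j}2^j\le(i+2)2^i.$$
The class contributes at most $4(\ell+2)s$.

At each height, at most $4s/L$ cells have $n>L$. The capacities of all heights sum to $1+L+\ell L/2\le(\ell+2)L$, so these cells also contribute at most $4(\ell+2)s$. Hence
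$$W\le4(\ell+1)(\ell+2)s.$$

The slots of open cells cost at most $2W$ in total. Any other cell with a slot in $X$ is a root or a child of an open cell. These remaining cells are disjoint and number at most $s+2W$. In such a cell $I$, the set $X$ stops at the first light slot, at a cost of at most $2+4n(I)$. The total cost is at most $6W+18s\le k$. □

**LEMMA 5 (PREDICTION).** *We have $\Psi x-p=y+f$, where $y$ is supported on $X$, $f$ is supported on at most $k'$ slots, and*
$$\|y\|\le\Delta+2\tau\sqrt k,\qquad \|f\|\le\theta\tau\sqrt{k'}.$$

*Proof.* Let $y$ be the restriction of $\Psi x-p$ to $X$. Every block of $p-z$ has norm at most $2\tau$ by (4), which proves the first bound.

Take a slot $w'\notin X$, and let $w=(J,r')$ be its first light ancestor. Then $w\in X$ and $w\prec w'$. Lemma 3 shows that $w$ is accepted, so there is a selected slot $v=(I,r)\preceq w$. We claim that the run from $v$ is locked at $w$.

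If $v$ is not premature, this follows from Lemmas 2 and 3. Suppose that $v$ is premature. Then $v\prec w$, and some $V\in\mathcal V_{r'}$ satisfies
$$\|\widehat F_J-V\|\le\omega_w\tau.$$
Indeed, if $J=I$, this follows from Proposition 2(b) and $\omega_w\ge\lambda\omega_v$. If $J\ne I$, it follows from (3), because $\widehat n(J)\le n(J)\le r'$.

The slot $w$ is not noisy. Combining this fact with (4) gives
$$\|\Gamma_{r'}(V-F_J)\|\le4\omega_w\tau.$$
Both $V$ and $F_J$ belong to $\mathcal V_{r'}$. Proposition 2(a) therefore yields
$$\|\widehat F_J-F_J\|\le(1+4B)\omega_w\tau\le5B\omega_w\tau,$$
which proves the claim.

Lemma 2 now gives $\|f_{w'}\|\le\theta\tau$. It also gives $f_{w'}=0$ unless the cell of $w'$ has positive load or has a slot in $X$. At most $2Ls+(\ell+1)k=k'$ slots meet these conditions. □

**LEMMA 6 (ESTIMATION).** *The iterates (5) satisfy*
$$\|y-y^j\|\le2^{-j}\|y\|+5\|Af+e\|.$$

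*Proof.* Write $e'=Af+e$, so that $u-Ap=Ay+e'$. Let $g$ be the argument of $\Pi$ in (5), and let $T$ be the union of $X$ and the set chosen by $\Pi$. Optimality gives $\|(g-y^{j+1})|_T\|\le\|(g-y)|_T\|$. Since
$$g-y=(\mathrm{Id}-A^TA)(y^j-y)+A^Te',$$
Proposition 4(a) implies
$$\|y-y^{j+1}\|\le2\|(g-y)|_T\|\le\tfrac12\|y-y^j\|+\sqrt5\,\|e'\|.$$
Summing the geometric series completes the proof. □

**Proof of Theorem 2.** By Lemmas 5 and 6, the stopping rule, and Proposition 4(b),
$$\|z^+-\Psi x\|\le\Delta/8+(1+5L^C)\,\theta\tau\sqrt{k'}+5\|e\|.$$
We have $\tau\sqrt{k'}\le L^C\Delta$ and $\theta=5L^{-C_0}$. None of the constants $C$ here depends on $C_0$. A sufficiently large $C_0$ makes the middle term at most $\Delta/8$. □

**Proof of Theorem 3.** First let $u=A\Psi x+e$ with a known bound $\|e\|\le\varepsilon$. Starting from $z=0$ and any positive $\Delta\ge\|\Psi x\|$, Theorem 2 justifies each halving of $\Delta$. The loop ends with $\|z-\Psi x\|\le20\varepsilon$.

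Apply this statement with $u=0$ and any $\varepsilon>\|A\Psi x\|$. The same execution is valid for both $x$ and the zero signal, so $\|\Psi x\|\le40\|A\Psi x\|$. This justifies the initialization in Algorithm 1.

All leaf slots have the same weight $\omega_*$. The block of $\Psi x$ at leaf $j$ is $\omega_*^{-1}x_j\Gamma_1\varphi(0)$, and $\|\Gamma_1\varphi(0)\|\ge1/B$. The output therefore has error at most $20B\omega_*\varepsilon$. The capacities along a path sum to $O(\ell L)$, so (2) gives
$$\log\omega_*\le2L\log\lambda+C\ell^2(\ell L+\ell L)=O(\ell^3L).$$

The map $\Psi$ acts separately on the $s$ trees, and its columns have norm at most $\sqrt{2LM}$. Thus $\|A\Psi\|\le e^{CL}$. After normalization, we have a decoder for $\Phi_0$ with error at most $\kappa_0\varepsilon$, where $1\le\kappa_0=e^{O(\ell^3L)}$. Applying it at the midpoint of two images shows that
$$\|x-x'\|\le\kappa_0\|\Phi_0(x-x')\|\quad\text{for }s\text{-sparse }x,x'. \tag{8}$$

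To dispense with the noise bound, put $\eta_0=\eta/(2\kappa_0^2)$. Run the decoder with $\varepsilon=\eta_0,2\eta_0,4\eta_0,\dots$, up to the first value that is at least $\|u\|$. Abandon any execution that exceeds the time bound for valid inputs. Prune each output to $s$ entries, which at most doubles its error. Among these candidates and zero, return the vector $a$ that minimizes $\|u-\Phi_0a\|$.

If $\|e\|\ge\|u\|$, the zero vector has residual at most $\|e\|$. Otherwise, some trial has $\|e\|\le\varepsilon\le2\|e\|+\eta_0$. In either case, the smallest residual is at most $\|e\|+2\kappa_0(2\|e\|+\eta_0)$. By (8),
$$\|x-a\|\le6\kappa_0^2\|e\|+\eta.$$
The smallest residual is also at most $\|u\|$, so (8) gives $\|a\|\le2\kappa_0\|u\|$. Take $\kappa=6\kappa_0^2$. The running time follows from Theorem 1. □

### 5.3. Extension to general signals

We now prove Theorem A. The signal is hashed into several copies of the basic case, and the copies are combined by convex minimization.

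Let $\ell$ be the largest integer with $C_1\ell^32^\ell\le\log K$, where $C_1$ is a sufficiently large absolute constant, and set $L=2^\ell$. Since $K\ge C$, we may assume $\ell\ge4$. Moreover,
$$\ell\le C\log\log K,\qquad L\ge c\log K/\ell^3. \tag{9}$$
Let $\Phi_0$ be the basic matrix for sparsity $2s$ and length $N_0=2s\cdot2^L$. Set
$$d=\lceil C(1+\log(N/s)/L)\rceil.$$
Choose independent uniformly random maps $h_1,\dots,h_d$ from $\{1,\dots,N\}$ to $\{1,\dots,N_0\}$. Let $H_i$ sum a vector over the fibers of $h_i$, and let $H$ stack the matrices $H_i$.

**LEMMA 7 (HASHING).** *With probability at least $0.9$, all $x,g\in\mathbb R^N$ satisfy*
$$\|g-x\|_1\le3(\|g\|_1-\|x\|_1)+6\|x-x_s\|_1+\frac8d\|H(g-x)\|_1.$$

*Proof.* For a set $S$ of size $j\le2s$, each hash value repeats an earlier value of the same map with conditional probability at most $j/N_0$. Hence the inequality $\sum_i|h_i(S)|\ge\frac78dj$ fails with probability at most $2^{dj}(j/N_0)^{dj/8}$. For $L\ge16$ and $d\ge8$, the sum over all sets is at most
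$$\sum_{j\ge1}\left(\frac{eN}{2s}\,2^{-dL/16}\right)^j\le0.1.$$

This expansion property implies, for every vector $v$ and every set $S$ of size at most $s$,
$$\|v|_S\|_1\le\tfrac12\|v|_{S^c}\|_1+\tfrac2d\|Hv\|_1;$$
see [3] or [13, Theorem 13.11]. Take $v=g-x$ and $S=\operatorname{supp}x_s$, and combine this with the triangle inequality
$$\|v|_{S^c}\|_1\le\|g\|_1-\|x\|_1+\|v|_S\|_1+2\|x-x_s\|_1.\qquad\square$$

A few more rows convert an $\ell_1$ estimate into an $\ell_2$ estimate.

**LEMMA 8 (CHANGE OF NORM).** *With probability at least $0.9$, a suitably scaled $2sd\times N$ Gaussian matrix $G$ has columns of norm at most one and satisfies*
$$\|v\|\le e^{CL}\left(\|Gv\|+\|v\|_1/\sqrt s\right)\quad\text{for every }v.$$

*Proof.* Let $G_0$ have independent $N(0,1/(2sd))$ entries. There are at most $e^{sdL}$ supports of size $s$. By the singular value bound used for Proposition 4, all corresponding submatrices have norm at most $\beta=4\sqrt L$, with probability at least $0.95$.

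For a fixed unit vector, the chi-square lower tail gives $\Pr\{\|G_0v\|\le2\alpha\}\le(4\alpha)^{2sd}$. Take an $(\alpha/\beta)$-net of the unit sphere on each support. The union bound
$$e^{sdL}(3\beta/\alpha)^s(4\alpha)^{2sd}$$
is at most $0.05$ for $\alpha=e^{-CL}$. Thus $G=G_0/\beta$ satisfies $(\alpha/\beta)\|v\|\le\|Gv\|\le\|v\|$ on $s$-sparse vectors.

Split an arbitrary $v$ into blocks of $s$ entries in decreasing order of magnitude. The norms of all blocks after the first sum to at most $\|v\|_1/\sqrt s$. Apply the lower bound to the first block and the upper bound to the others. □

**Proof of Theorem A.** Let $\Phi$ stack the matrices
$$G/\sqrt2,\qquad \Phi_0H_1/\sqrt{2d},\quad\dots,\quad\Phi_0H_d/\sqrt{2d}.$$
Its columns have norm at most one. It has $O(\ell^5sd)$ rows, which gives the stated bound by (9). The five random ingredients (Propositions 2–4 and Lemmas 7–8) all succeed with probability at least $1/2$.

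After rescaling, the samples are $u_0=Gx+e_0$ and $u_i=\Phi_0H_ix+e_i$, where
$$\|e_0\|\le\sqrt2\|e\|,\qquad \frac1d\sum_{i=1}^d\|e_i\|\le\sqrt2\|e\|.$$
Put $t=\|x-x_s\|_1$ and $\eta'=\eta/K$. The vector
$$y_i=H_ix_s+\big(H_i(x-x_s)\big)_s$$
is $2s$-sparse. Since $H_i$ does not increase the $\ell_1$ norm,
$$\|H_ix-y_i\|_1\le t,\qquad \|H_ix-y_i\|\le t/\sqrt s.$$
Theorem 3, applied to $u_i$, returns a $2s$-sparse vector $\widehat y_i$ with
$$\|\widehat y_i-y_i\|\le\kappa\,(t/\sqrt s+\|e_i\|)+\eta'.$$
Each difference is $4s$-sparse, so the stacked vector $\widehat y$ satisfies
$$\frac1d\|\widehat y-Hx\|_1\le C\kappa\sqrt s\,(\nu+\eta').$$

Find $g$ that minimizes $3\|g\|_1+\frac8d\|Hg-\widehat y\|_1$ to additive accuracy $\eta'$. Comparing its objective value with that of $x$ and applying Lemma 7 gives
$$\|g-x\|_1\le6t+\frac{16}d\|\widehat y-Hx\|_1+\eta'\le C\kappa\sqrt s\,(\nu+\eta').$$

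Next, find $g'$ that minimizes
$$E(g')=\|g'-g\|_1/\sqrt s+\|Gg'-u_0\|$$
to the same accuracy. We have $E(x)\le C\kappa(\nu+\eta')$, so Lemma 8 yields
$$\|x-g'\|\le e^{CL}\big(E(x)+E(g')\big)\le e^{C\ell^3L}(\nu+\eta').$$
Return $a=g'_s$. For sufficiently large $C_1$,
$$\|x-a\|\le2\|x-g'\|+\|x-x_s\|\le K(\nu+\eta')=K\nu+\eta.$$

Both convex objectives have Lipschitz constants polynomial in $N$. Their minimizers have norm at most $N^{O(1)}(\|u\|+\eta)$, by the bound on the outputs in Theorem 3. The ellipsoid method therefore reaches the required accuracy in time polynomial in $N$ and $\log(2+\|u\|/\eta)$. The calls to Theorem 3 obey the same bound, because $e^{\ell^3L}\le K\le N$. □
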